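# A short proof of existence and bounds for the iterative Bayes estimate of success probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\sim B(n,p)$, give $p$ a triangle prior, and repeatedly move the mode of the prior to the posterior mean. Sun (2012) stated that this procedure has a unique limit, described the limit as a zero of an integer polynomial, and compared it with the uniform prior Bayes estimate. This paper gives a short and complete proof of these results. The polynomial comes from writing the prior as a linear function minus a ramp. The comparison comes from one integration by parts and the inequality of arithmetic and geometric means. The iterates are shown to converge monotonically from every starting point.

## 1. Introduction

After $x$ successes in $n$ trials, the maximum likelihood estimate of the success probability $p$ is $x/n$, and the posterior mean under the uniform prior is $\frac{x+1}{n+2}$. Sun (2012) proposed another estimate for very small samples. One takes a triangle prior, computes the posterior mean, makes it the mode of a new triangle prior, and repeats. For one success in one trial the outcome is $1/\phi\approx0.618$, where $\phi$ is the Golden Ratio. For general data the question is:

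*Does the procedure converge, and where does its limit lie?*

Theorems 2 and 3 of Sun (2012) give the answer, and we know of no other proof of them. There, a monotonicity argument shows that the fixed point is unique, but convergence of the iterates is not examined. The polynomial is found by expanding two integrals separately, using an identity from Gould (1972), and the lower bound by extracting coefficients from a generating function. The comparison with $\frac{x+1}{n+2}$ is reduced to an inequality for a binomial sum, numbered (14) in that paper. This inequality is supported by its first few instances and two boundary cases, but no argument is given for general $n$ and $x$.

We prove both theorems in full, without combinatorial identities and without that inequality. The monotonicity argument for uniqueness is Sun's, applied here directly to the integrand. Two other devices are standard: the likelihood ratio order implies the order of means (Shaked and Shanthikumar, 2007, Section 1.C), and our integration by parts is the Stein identity for the Beta distribution (Goldstein and Reinert, 2012; Döbler, 2014). Both are proved where they are needed. Sun's separate result on conjugate priors is not used or treated here.

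The paper is arranged as follows. Section 2 shows that one step of the procedure is an increasing map. Section 3 proves convergence and states the algebraic description and the bounds. Section 4 discusses related inequalities. The remaining proof is in the Appendix.

## 2. Iterative Bayes map under triangle prior

Fix integers $n\ge1$ and $0\le x\le n$, and put $L(p)=p^x(1-p)^{n-x}$. The triangle prior with mode $a\in(0,1)$ is

$$
\pi_a(p)=\begin{cases}\dfrac{2p}{a}, & 0<p\le a,\\[2mm] \dfrac{2(1-p)}{1-a}, & a\le p<1.\end{cases}\tag{1}
$$

We also allow the extreme triangles $\pi_0(p)=2(1-p)$ and $\pi_1(p)=2p$. The posterior mean is

$$
T(a)=\frac{\int_0^1p\,\pi_a(p)L(p)\,dp}{\int_0^1\pi_a(p)L(p)\,dp},
$$

and the procedure is $a_{m+1}=T(a_m)$ with $a_0\in(0,1)$. By bounded convergence, $T$ is continuous on $(0,1)$. For $a=0$ and $a=1$ the posteriors are $Beta(x+1,n-x+2)$ and $Beta(x+2,n-x+1)$, so

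$$
T(0)=\frac{x+1}{n+3},\qquad T(1)=\frac{x+2}{n+3}.\tag{2}
$$

Let $0\le a<b\le1$. The ratio $R=\pi_b/\pi_a$ is continuous on $(0,1)$. It is constant to the left of $a$ and to the right of $b$, and in between it equals the strictly increasing function $\frac{(1-a)p}{b(1-p)}$. Put $c=T(a)$. Since $\int_0^1(p-c)\pi_aL\,dp=0$,

$$
\int_0^1(p-c)\,\pi_bL\,dp=\int_0^1(p-c)\bigl(R(p)-R(c)\bigr)\pi_aL\,dp>0 .
$$

This says $T(b)>c$, and we have proved

**Lemma 1.** *The map $T$ is strictly increasing on $[0,1]$.*

## 3. Limit of the iteration in binomial model

For $0<a<1$ let

$$
G(a)=\int_0^1(p-a)\,\pi_a(p)L(p)\,dp,\tag{3}
$$

which has the same sign as $T(a)-a$. For fixed $p\in(0,1)$,

$$
\tfrac12(p-a)\pi_a(p)=\begin{cases}(1-p)-\dfrac{(1-p)^2}{1-a}, & 0<a\le p,\\[2mm] \dfrac{p^2}{a}-p, & p\le a<1.\end{cases}
$$

Both expressions are strictly decreasing in $a$, and they agree at $a=p$. Hence $G$ is strictly decreasing, and $T$ has at most one fixed point in $(0,1)$.

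By Lemma 1, $T(a)-a$ is positive at $a=T(0)$ and negative at $a=T(1)$. So there is a fixed point $\tau$, and by (2)

$$
\frac{x+1}{n+3}<\tau<\frac{x+2}{n+3}.\tag{4}
$$

If $a<\tau$, then $G(a)>0$ and Lemma 1 give $a<T(a)<\tau$. In the same way, $a>\tau$ gives $\tau<T(a)<a$. Thus the iterates are monotone and stay between $a_0$ and $\tau$. Their limit is a fixed point by continuity, so it is $\tau$. This establishes

**Theorem 1** (Sun, 2012, Theorem 2). *The map $T$ has exactly one fixed point $\hat p_{IB}(x)$ in $(0,1)$. For every initial mode $a_0\in(0,1)$, the sequence $a_{m+1}=T(a_m)$ converges monotonically to $\hat p_{IB}(x)$.*

The next theorem identifies and locates this limit.

**Theorem 2** (Sun, 2012, Theorem 3). **(1).** *The only zero in $(0,1)$ of the integer polynomial*

$$
\begin{aligned}
J_n(a,x)={}&2a^{x+2}\sum_{r=0}^{n-x}\binom{n+3}{n-x-r}\binom{x+r}{r}(-1)^ra^r\\
&-(n-x+1)(n+3)a+(n-x+1)(x+1)
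\end{aligned}
$$

*is $\hat p_{IB}(x)$.*

**(2).** *For every $0\le x\le n$ we have $\frac{x+1}{n+3}<\hat p_{IB}(x)<\frac{x+2}{n+3}$. Moreover,*

$$
\begin{cases}
\dfrac{x+1}{n+2}<\hat p_{IB}(x)<\dfrac{x+2}{n+3}, & x<\dfrac n2,\\[3mm]
\hat p_{IB}(x)=\dfrac12, & x=\dfrac n2,\\[3mm]
\dfrac{x+1}{n+3}<\hat p_{IB}(x)<\dfrac{x+1}{n+2}, & x>\dfrac n2.
\end{cases}
$$

The bounds with denominator $n+3$ are (4). The Appendix proves the rest.

**Remark.** Golden Ratio and negative binomial model

For $n=x=1$ we have $J_1(a,1)=2(a-1)(a^2+a-1)$, so the iterates converge to $(\sqrt5-1)/2=1/\phi$. A negative binomial observation of $x$ successes before the $r$-th failure has likelihood proportional to $p^x(1-p)^r$, so both theorems apply to it with $n=x+r$. Both special cases appear in Sun (2012).

## 4. Discussion

The delicate part of Theorem 2 is the comparison with $\frac{x+1}{n+2}$. Formula (6) below turns it into a statement about the mass to the left of a mode: if $Z\sim Beta(s+1,t+1)$ with $0<s<t$, and $\mu=s/(s+t)$ is its mode, then

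$$
P(Z\le\mu)>\mu .
$$

The classical mode–median–mean inequality bounds the same probability from above by $1/2$ (Groeneveld and Meeden, 1977; Arab et al., 2020). Comparing a density at paired points on the two sides of a centre is a familiar method in that subject. We pair the points that divide the two sides in the same proportion.

The closest result we know is that of Wiklund (2023): with the mode fixed, the mass on either side of it tends monotonically to $1/2$ as the Beta parameters grow. The displayed inequality compares such a law with the uniform end of its family, so we do not claim the inequality itself as new. What the Appendix supplies is the reduction to it and a direct proof.

Finally, Sun's inequality (14) is a rewriting of $J_n(\frac{x+1}{n+2},x)<0$ for $x>n/2$. It therefore follows from the proof below.

## Appendix. Proof of Theorem 2

**1.** Write $y_+=\max(y,0)$. By (1),

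$$
\frac{1-a}{2}\,\pi_a(p)=(1-p)-\frac{(a-p)_+}{a}.
$$

Inserting this in (3) gives

$$
\frac{1-a}{2}\,G(a)=\int_0^1(p-a)(1-p)L(p)\,dp+\frac1a\int_0^a(a-p)^2L(p)\,dp .
$$

The first term is a difference of two Beta integrals. In the second, expand $(1-p)^{n-x}$ and use $\int_0^a(a-p)^2p^k\,dp=\frac{2\,k!}{(k+3)!}a^{k+3}$. The right side becomes

$$
\frac{x!\,(n-x+1)!}{(n+2)!}\Bigl(\frac{x+1}{n+3}-a\Bigr)+2\sum_{r=0}^{n-x}(-1)^r\binom{n-x}{r}\frac{(x+r)!}{(x+r+3)!}\,a^{x+r+2}.
$$

Multiplying by $\frac{(n+3)!}{x!\,(n-x)!}$ gives $J_n(a,x)$ term by term. Thus

$$
J_n(a,x)=\frac{(n+3)!}{2\,x!\,(n-x)!}\,(1-a)\,G(a),\qquad 0<a<1,\tag{5}
$$

and part (1) follows from Theorem 1.

**2.** Put

$$
s=x+1,\qquad t=n-x+1,\qquad \mu=\frac{s}{s+t}=\frac{x+1}{n+2},\qquad \nu=1-\mu .
$$

Since $G$ is strictly decreasing and vanishes at $\hat p_{IB}(x)$, it remains to show that $G(\mu)$ has the sign of $t-s=n-2x$.

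The function $w(p)=p^s(1-p)^t$ vanishes at $0$ and $1$, and $w'(p)=-(n+2)(p-\mu)L(p)$. As $\pi_\mu$ is continuous and piecewise linear, integration by parts gives

$$
\frac{n+2}{2}\,G(\mu)=\frac12\int_0^1w\,\pi_\mu'\,dp=\frac1\mu\int_0^\mu w\,dp-\frac1\nu\int_\mu^1w\,dp .\tag{6}
$$

Substitute $p=\mu u$ in the integral over $(0,\mu)$ and $p=1-\nu u$ in the integral over $(\mu,1)$. Then

$$
\frac{n+2}{2}\,G(\mu)=\mu^s\nu^t\int_0^1\bigl(u^sA^t-u^tB^s\bigr)\,du,\qquad A=\frac{1-\mu u}{\nu},\quad B=\frac{1-\nu u}{\mu}.\tag{7}
$$

For $0<u<1$ both $A$ and $B$ exceed $u$. Also $tA=s+t-su$ and $sB=s+t-tu$, so

$$
tA=sB+(t-s)u .
$$

If $s<t$, this says that $A$ is the arithmetic mean of $s$ copies of $B$ and $t-s$ copies of $u$. These numbers are not all equal, so the inequality of arithmetic and geometric means gives

$$
A^t>B^su^{t-s}.
$$

Hence the integrand in (7) is positive, and $G(\mu)>0$.

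If $s>t$, then $B$ is the arithmetic mean of $t$ copies of $A$ and $s-t$ copies of $u$. So $B^s>A^tu^{s-t}$, and $G(\mu)<0$. If $s=t$, then $A=B$ and $G(\mu)=0$, with $\mu=1/2$. Together with (4), this proves part (2). $\square$
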